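# Network Architecture and Sharp Error Amplification for the First-Order EDM Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order deterministic diffusion sampler, known as the EDM predictor or DDIM, when only the excess $\mathbb L_2$ risk $J$ of the denoiser is controlled. For unrestricted denoisers this is known to be insufficient. We prove that it suffices for every fixed network architecture built from the usual operations, for every data distribution and all values of the weights. With $K$ steps between fixed noise levels in dimension $d$, the total variation error is at most the initialization error plus $O(d/K+(KN^2J)^{1/3})$, where $N$ depends only on the architecture. No Lipschitz constant or Jacobian error appears. For ReLU networks of depth $\ell$ and width $w\ge\max\{d,\ell,3\}$, one can take $N=w^\ell$. The learning term is then sharp up to an absolute constant, in total variation and in 2-Wasserstein distance. For a trained model, $N$ can be replaced by $d$ plus a count of inflection points measured on held-out data. A path-norm bound gives a second estimate that depends on neither width, depth nor $K$.

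## 1 Introduction

Training a diffusion model makes its denoiser accurate in mean square on noised data. A stochastic sampler needs nothing more, because Girsanov's theorem turns the excess risk into a bound on the sampling error (Chen et al., 2023a). A deterministic sampler has no such protection, since it can concentrate mass where the denoiser is wrong.

Three ReLU units are enough to see this. Let the data be a point mass, and let the error be a tent of width about $1/K$ that advances at every step. The tent pushes the mass in front of it, and after $K$ steps a fixed fraction of the samples lies on one hyperplane. The excess risk is only $O(1/K)$. A deep network can move many such tents at once. We show that, up to a constant, no choice of weights does more damage.

Existing guarantees exclude this behavior by hypothesis. They require accuracy of the Jacobian or divergence (Li et al., 2024b; Li, Di and Gu, 2024), bounded second derivatives (Huang et al., 2024), or Lipschitz bounds that multiply across steps (Beyler and Bach, 2025). Others add stochastic corrector steps (Chen et al., 2023b). Brosse and Dalalyan (2026) bound the local error for every data law and collect the dependence on the network in an a posteriori amplification factor. They leave open whether propagation can be controlled from architecture or training, and they ask for a computable, distribution-dependent certificate.

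This paper gives such controls for the unmodified sampler. There are three results.

1. **Control from architecture.** The sampling error is governed by the number of inflection points of the denoising residual along a random circle of noise vectors (Theorem 6). This number is bounded for every fixed architecture, whatever the weights and the data (Proposition 5).

2. **Control from the trained model.** The count can be measured on held-out data, which gives a certificate with explicit confidence (Corollary 8). Alternatively, a path norm $P$ bounds the amplification through $\sqrt P$, where Grönwall's lemma would give an exponential (Theorem 9).

3. **Matching lower bounds.** On every schedule, ReLU networks attain the learning term of the architecture bound (Theorem 10). Worst-case amplification is therefore polynomial in width and exponential in depth, and it increases when the grid is refined.

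The excess risk is an input to all the bounds, as it is for stochastic samplers. Only the first-order predictor is treated. Appendix E compares the results with the closest analyses.

## 2 Setting and One-Step Decomposition

Throughout, $C$ and $c$ denote positive absolute constants. Let $q$ be any Borel probability measure on $\mathbb R^d$. For independent $X_0\sim q$ and $Z\sim\mathcal N(0,I)$, set $X_\sigma=X_0+\sigma Z$. Fix a schedule $\sigma_0>\dots>\sigma_K>0$ and write
$$\mu_j=\operatorname{Law}(X_{\sigma_j}),\qquad h_j=\frac{\sigma_j}{\sigma_{j+1}}-1,\qquad \bar h=\max_{j<K}h_j,\qquad T=\sum_{j<K}h_j .$$
On a geometric schedule with $K\ge\log(\sigma_0/\sigma_K)$, one has $h_j=T/K$ and $T\le2\log(\sigma_0/\sigma_K)$. On the schedules of Karras et al. (2022) with fixed endpoints, $\bar h=O(1/K)$ and $T=O(1)$.

The posterior law of $X_0$ given $X_{\sigma_j}=x$ is proportional to $e^{-\|x-y\|^2/2\sigma_j^2}q(dy)$. Its mean $D_j(x)$ is smooth in $x$, and
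$$\nabla D_j(x)=\mathcal C_j(x):=\operatorname{Cov}(Z\mid X_{\sigma_j}=x)\succeq0 .$$

A learned denoiser $\widehat D_j:\mathbb R^d\to\mathbb R^d$ is any Borel map that is differentiable almost everywhere. It need not be continuous. The sampler (Song et al., 2021; Karras et al., 2022) is
$$\widehat\Phi_j(x)=\frac{x+h_j\widehat D_j(x)}{1+h_j},\qquad \widehat\mu_{j+1}=(\widehat\Phi_j)_\#\widehat\mu_j,\qquad \widehat\mu_0=\mathcal N(0,\sigma_0^2I).$$
Accuracy is measured under the exact laws only:
$$\varepsilon_j=\sigma_j^{-1}\|\widehat D_j-D_j\|_{\mathbb L_2(\mu_j)}<\infty,\qquad J=\sum_{j<K}h_j\varepsilon_j^2 .$$
Thus $\varepsilon_j^2$ is the excess risk of noise prediction, and $J$ is the weighted sum that controls stochastic samplers.

Pushforwards do not increase total variation. Hence
$$\mathrm{TV}(\widehat\mu_K,\mu_K)\le \mathrm{Init}+\sum_{j<K}\tau_j,\qquad \tau_j=\mathrm{TV}\bigl((\widehat\Phi_j)_\#\mu_j,\mu_{j+1}\bigr),\tag{1}$$
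where $\mathrm{Init}=\mathrm{TV}(\widehat\mu_0,\mu_0)\le\mathbb E\|X_0\|/(2\sigma_0)$. The difficulty is to bound $\tau_j$, since $\widehat\Phi_j$ may be arbitrarily steep and need not be injective.

Suppose that $q$ is supported in the ball $B(0,R)$. Let $\Pi$ be the projection onto that ball, and let $\widehat q=(\Pi\circ\widehat D_K)_\#\widehat\mu_K$ be the law of the denoised and clipped output. Inserting $(\Pi\circ\widehat D_K)_\#\mu_K$ between $\widehat q$ and $q$ gives
$$W_2(\widehat q,q)\le2R\sqrt{\mathrm{TV}(\widehat\mu_K,\mu_K)}+\sigma_K\sqrt{d+\varepsilon_K^2}.\tag{2}$$
Every global bound below therefore has a Wasserstein counterpart.

## 3 Universal Local Error in Total Variation

This section reduces $\tau_j$ to the variation of one scalar function on a circle. The proofs are in Appendix A.

**Discretization.** The contribution of the exact denoiser is measured by
$$\Delta_j=h_j^2\Bigl(d+\int\operatorname{tr}\bigl[\mathcal C_j^2(I+h_j\mathcal C_j)^{-1}\bigr]\,d\mu_j\Bigr).$$

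**Lemma 1.** *For every $q$ and every schedule, $\sum_{j<K}\Delta_j\le\mathrm{Disc}:=d\,\bar h\,(1+3T)$.*

**Circles of noise.** Let $Z,G,\xi$ be standard Gaussian vectors, independent of each other and of $X_0$. For $\theta\in\mathbb R/2\pi\mathbb Z$, set
$$Z_\theta=Z\cos\theta+G\sin\theta,\qquad G_\theta=-Z\sin\theta+G\cos\theta .$$
The pair $(Z_\theta,G_\theta)$ has the law of $(Z,G)$ for each $\theta$. We call this property stationarity. In particular, $X_0+\sigma_jZ_\theta\sim\mu_j$. The *error profile* is
$$\psi_j(\theta)=\sigma_j^{-1}\bigl\langle G_\theta+\xi,\ (\widehat D_j-D_j)(X_0+\sigma_jZ_\theta)\bigr\rangle .$$
It satisfies $\mathbb E\,\psi_j(\theta)^2=2\varepsilon_j^2$. For a function $\phi$ on the circle, $V(\phi)$ denotes its pointwise total variation, and $[\phi]_s=\max\{-s,\min\{\phi,s\}\}$.

**Theorem 2 (One-step bound).** *Let $s>0$, and let $\mathsf V$ be a random variable with $\mathsf V\ge V([h_j\psi_j]_s)$ almost surely. Then*
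$$\tau_j\le C\Bigl(\Delta_j+\mathbb E\min\{1,\mathsf V\}+\frac{h_j^2\varepsilon_j^2}{s^2}+ds^2\Bigr).$$

The derivative of the profile detects both the divergence and the Frobenius norm of the Jacobian error. Its increments show that $\widehat\Phi_j$ is injective outside a small set. A change of variables on the remaining set gives the bound.

## 4 Inflection Counts of Networks

A small function can have large variation only by oscillating. This section bounds the oscillation of the error profile by a quantity that involves only the network and the data. The proofs are in Appendix B.

**Definition 3 (Inflection count).** The *residual profile* at level $j$ is
$$f_j(\theta)=\sigma_j^{-1}\bigl\langle G_\theta+\xi,\ \widehat D_j(X_0+\sigma_jZ_\theta)-X_0\bigr\rangle .$$
An *inflection count* is a random variable $\mathsf N_j\in\{1,2,\dots,\infty\}$ with the following property. Almost surely on $\{\mathsf N_j<\infty\}$, the circle can be cut at no more than $\mathsf N_j$ points into open arcs, on each of which $f_j$ is $C^2$ and either convex or concave.

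**Proposition 4.** *There is a random variable $\mathsf R_j\ge0$ with $\mathbb E\,\mathsf R_j\le Cd^{3/4}\sqrt{\varepsilon_j}$ such that, almost surely,*
$$V([\psi_j]_t)\le8\,\mathsf N_j\,t+\mathsf R_j\qquad\text{for all }t>0 .$$

The exact denoiser may have any number of inflections. Its curvature, however, is bounded on average by moments of the Gaussian noise, and this produces the term $\mathsf R_j$.

**ReLU networks.** A network of width $w$ and depth $\ell$ has $\ell$ hidden layers with at most $w$ units each. It computes
$$z_i=\langle a_i,x\rangle+c_i+\sum_kb_{ik}(z_k)_+,\qquad \widehat D(x)=\alpha x+o+\sum_i o_i\,(z_i)_+ .\tag{3}$$
Here $k$ ranges over all units in the layers before unit $i$, the vectors $o,o_i$ lie in $\mathbb R^d$, and $|\alpha|\le1$. This form includes skip connections and EDM preconditioning.

**General architectures.** A *definable architecture* is a map $(\vartheta,x)\mapsto\widehat D_\vartheta(x)$, with $\vartheta\in\mathbb R^p$, computed by a fixed finite sequence of arithmetic operations, comparisons, and evaluations of $\exp$, $\log$, $\sqrt{\cdot}$ and $\operatorname{erf}$. This covers convolutions, softmax attention, layer and group normalization, SiLU, GELU and top-$k$ routing. The parameter $\vartheta$ may change freely with $j$, so any embedding of the noise level is allowed.

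**Proposition 5 (Counts from architecture).** *For every $q$, every noise level and all weights, there is an inflection count with the following property.*

*(a) For a ReLU network of depth $\ell$ and width $w\ge\sqrt d$, $\ \mathbb E\,\mathsf N_j\le25(w+1)^\ell$.*

*(b) For a definable architecture, $\mathsf N_j$ is bounded by a constant that depends only on the architecture.*

*(c) For a polynomial map of degree $k$, $\ \mathsf N_j\le2k+2$.*

## 5 Global Error Bound

We now insert the counts into Theorem 2 and sum over the steps. The proofs are in Appendix C.

**Theorem 6 (Global bound).** *Let $q$ and the schedule be arbitrary. For each $j<K$, let $N_j,\delta_j\ge0$ satisfy either $\mathbb E\,\mathsf N_j\le N_j$ or $\mathbb P(\mathsf N_j>N_j)\le\delta_j$. Then*
$$\mathrm{TV}(\widehat\mu_K,\mu_K)\le\mathrm{Init}+C\Bigl[\mathrm{Disc}+\sum_{j<K}\bigl((N_j+d)\,h_j\varepsilon_j\bigr)^{2/3}+\sum_{j<K}\delta_j\Bigr].\tag{4}$$

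**Corollary 7 (Arbitrary weights).** *For every definable architecture there is $N<\infty$ such that, for all weights, data laws and schedules,*
$$\mathrm{TV}(\widehat\mu_K,\mu_K)\le\mathrm{Init}+C\bigl[\mathrm{Disc}+\mathrm{Learn}\bigr],\qquad \mathrm{Learn}=\sum_{j<K}(Nh_j\varepsilon_j)^{2/3}\le(KN^2TJ)^{1/3}.$$
*For ReLU networks with $w\ge\max\{d,\ell\}$, one can take $N=w^\ell$.*

**Rates under refinement.** Fix the architecture and the noise endpoints, and let $\bar h=O(1/K)$. The error beyond initialization is then $O(K^{-1}+(KJ)^{1/3})$. It vanishes whenever $K\to\infty$ and $KJ\to0$, and it is $O(J^{1/4})$ when $K\asymp J^{-1/4}$.

The architecture may also grow, provided that the error decays faster than the count increases. This is possible for every compactly supported $q$. Indeed, $D_j$ then has bounded derivatives of all orders, and $\mu_j$ is dominated by a multiple of $\mathcal N(0,2\sigma_j^2I)$. Truncating the Hermite expansion of $D_j$ at degree $k$ gives $\varepsilon_j=O(k^{-r})$ for every $r$, with a count of at most $2k+2$.

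**A computable certificate.** The residual profile does not involve $D_j$, so its inflections can be counted on data. For a ReLU network this is a finite computation: one propagates the arcs of the circle through the layers and solves trigonometric equations of degree at most two.

**Corollary 8 (Held-out certificate).** *Let $\beta\in(0,1)$. Draw $m$ independent copies of $(X_0,Z,G,\xi)$, independently of the network, and let $\widehat N_j$ be the largest count observed at level $j$. With probability at least $1-\beta$, the bound (4) holds with $N_j=\widehat N_j$ and $\delta_j=\log(K/\beta)/m$.*

The sample size required does not depend on the dimension or on the number of weights.

**Control from the weights.** For the network (3), set $P_i=\|a_i\|+\sum_k|b_{ik}|P_k$. Its *path norm* is $\sum_i\|o_i\|P_i$, as in Neyshabur et al. (2015). With one hidden layer, the path norm is at most half the sum of the squared weights, so weight decay controls it.

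**Theorem 9 (Bound uniform under refinement).** *Suppose that $\varepsilon_j\le\sqrt d$ for all $j<K$, and that each $\widehat D_j$ is either*

*(a) a ReLU network of any width and depth, with path norm at most $P$; or*

*(b) an $L$-Lipschitz map with $d(1+L)\,\mathbb E\,\mathsf N_j\le P$.*

*Then, for every $q$ and every schedule,*
$$\mathrm{TV}(\widehat\mu_K,\mu_K)\le\mathrm{Init}+C\Bigl[\mathrm{Disc}+(P+d^{3/2})^{1/2}\sum_{j<K}h_j\sqrt{\varepsilon_j}\Bigr],$$
*and the last sum is at most $T^{3/4}J^{1/4}$.*

By (b), the Lipschitz constant of a network with fixed architecture enters through $\sqrt L$ instead of $e^{LT}$.

## 6 Sharpness

The lower bounds hold already for $q=\delta_0$. For this law the initialization and the oracle sampler are exact, so the whole error comes from learning. The constructions are in Appendix D.

**Theorem 10 (Lower bounds).** *Let $q=\delta_0$, in any dimension, and fix any schedule.*

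*(a) Let $w\ge3$, $\ell\ge1$, $R>0$ and $\bar\varepsilon_0,\dots,\bar\varepsilon_K>0$. There are ReLU networks of width $w$ and depth $\ell$, with $\varepsilon_j\le\bar\varepsilon_j$ for all $j$, such that*
$$\min\Bigl\{\mathrm{TV}(\widehat\mu_K,\mu_K),\ \frac{W_2(\widehat q,q)^2}{R^2}\Bigr\}\ \ge\ c\,\min\Bigl\{1,\ \sum_{j<K}(w^\ell h_j\bar\varepsilon_j)^{2/3}\Bigr\}.$$

*(b) Let $\bar h\le1$ and $0<\bar\varepsilon\le\min\{P,1/P\}$. There are networks with one hidden layer, path norm at most $P$ and $\varepsilon_j\le\bar\varepsilon$, such that*
$$\mathrm{TV}(\widehat\mu_K,\mu_K)\ge c\min\{1,\,T\sqrt{P\bar\varepsilon}\}.$$

Part (a) matches the learning term of Corollary 7 jointly in width, depth, step sizes and risks. It also matches the Wasserstein bound that follows from (2). Part (b) matches the learning term of Theorem 9(a) when $P\ge d^{3/2}$.

On a geometric schedule with equal tolerances $\bar\varepsilon$, the sum in (a) equals $(Kw^{2\ell}T\bar J)^{1/3}$, where $\bar J=T\bar\varepsilon^2$ is the allowed excess risk. The condition $KJ\to0$ therefore cannot be weakened, even for three hidden units.

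## 7 Discussion and Limitations

For a fixed architecture, score matching alone guarantees that deterministic sampling is accurate, provided that the number of steps is matched to the excess risk. For ReLU networks, the risk that can be tolerated in the worst case is of order $1/(KTw^{2\ell})$. This is severe for deep networks. By Theorem 10, a better guarantee must use more than width, depth and risk, as Corollary 8 and Theorem 9 do.

The argument does not bound the log-amplification $\Lambda_K$ of Brosse and Dalalyan. It avoids that quantity, and the resulting dependence on the risk is Hölder rather than linear. The error $\varepsilon_j$ is not normalized by $\sqrt d$, so we do not expect the bounds to be numerically informative for current image models, and we report no experiments. The constant in Proposition 5(b) is not explicit. The additive terms $d$ and $d^{3/2}$ are not claimed to be optimal, and exact arithmetic is assumed throughout.

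---

Appendices A–D follow Sections 3–6. When a single step is considered in Appendices A–C, we rescale so that $\sigma_j=1$ and drop the index $j$. This changes none of $\tau_j,\Delta_j,\varepsilon_j,\mathsf N_j$, nor the Lipschitz constant or the path norm. We write $X=X_0+Z$, $\ X^\theta=X_0+Z_\theta$ and $v(x)=\mathbb E[Z\mid X=x]=x-D(x)$.

## A Universal Local Error in Total Variation

### A.1 Proof of Lemma 1

Let $m_j=\int\operatorname{tr}\mathcal C_j\,d\mu_j\in[0,d]$. The minimal mean square error at level $j$ is $\sigma_j^2m_j$.

Set $\kappa=(1+h)^2-1\ge h$ and $Y=X_0+\kappa^{-1/2}G$. The variable $(X+\kappa Y)/(1+\kappa)$ is $X_0$ plus Gaussian noise of variance $(1+h)^{-2}$. The difference $X-Y$ is independent of $X_0$ and of that noise. The minimal error given $(X,Y)$ is therefore $(1+h)^{-2}m_{j+1}$.

Given $X$, the estimator $D+\kappa\mathcal C(I+\kappa\mathcal C)^{-1}(Y-D)$ has error covariance $\mathcal C(I+\kappa\mathcal C)^{-1}\preceq\mathcal C(I+h\mathcal C)^{-1}$. Hence
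$$(1+h)^{-2}m_{j+1}\le m_j-h\,\mathbb E\operatorname{tr}\bigl[\mathcal C^2(I+h\mathcal C)^{-1}\bigr].$$
Since $1-(1+h)^{-2}\le2h$, this gives $\Delta_j/h_j\le m_j-m_{j+1}+3dh_j$. Summing,
$$\sum_j\Delta_j\le\bar h\sum_j\Delta_j/h_j\le\bar h(d+3dT).\qquad\square$$

### A.2 Proof of Theorem 2

We may assume $s\le1$. Set $u=h(\widehat D-D)$, $\ \eta=h\varepsilon$ and $\phi=h\psi$, so that
$$\phi(\theta)=\langle G_\theta+\xi,u(X^\theta)\rangle,\qquad \widehat\Phi(x)=\frac{x+hD(x)+u(x)}{1+h}.$$
Let $\nu=\mathbb E\min\{1,\mathsf V\}$ and $\mathcal E=\nu+\eta^2/s^2+ds^2$. Note that $\eta^2\le\mathcal E$ and $\sqrt d\,\eta\le\mathcal E$.

**Step 1: the Jacobian error is small in probability.** Let $A=\nabla u(X)$, which exists almost surely. Then
$$\phi'(0)=Q:=\langle G+\xi,AG\rangle-\langle Z,u(X)\rangle .$$
The integral of the absolute derivative of a function is at most its variation. Stationarity and Fubini's theorem therefore give
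$$\mathbb E\bigl[\min\{1,|Q|\}\mathbf 1_{|\phi(0)|<s}\bigr]=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\min\{1,|\phi'|\}\mathbf 1_{|\phi|<s}\,d\theta\le\nu.\tag{5}$$

Condition on $(X_0,Z)$. Then $Q$ is a Gaussian polynomial of degree at most two. Its second moment is at least $H^2$, where
$$H=\bigl[(\operatorname{tr}A-\langle Z,u(X)\rangle)^2+\|A\|_F^2\bigr]^{1/2}.$$
Such polynomials satisfy $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ (Janson, 1997, Ch. 5). By the Paley–Zygmund inequality, $|Q|\ge H/2$ with conditional probability at least $1/144$.

Conditionally, $\phi(0)\sim\mathcal N(0,2\|u(X)\|^2)$. If $\|u(X)\|\le s/24$, then $|\phi(0)|\ge s$ with conditional probability at most $1/288$. In that case the integrand on the left of (5) has conditional mean at least $\min\{1,H\}/576$. By Chebyshev's inequality,
$$\mathbb E\min\{1,H\}\le576\,\nu+\mathbb P(\|u(X)\|>s/24)\le576\,\mathcal E.\tag{6}$$

**Step 2: injectivity outside a small set.** Let $E$ be the event that $|[\phi]_s(\theta)-[\phi]_s(0)|>\theta/10$ for some rational $\theta\in(0,1]$.

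For a fixed realization, consider all arcs $[t,t+\theta]$, with such $\theta$, across which $[\phi]_s$ changes by more than $\theta/10$. Any disjoint family of them has total length at most $10\mathsf V$. By Vitali's covering lemma, their left endpoints form a set of measure at most $50\mathsf V$. Stationarity then gives $\mathbb P(E)\le8\nu$.

Call $(x_0,z)$ *good* if
$$\|z\|\le1/s,\qquad \|u(x_0+z)\|\le s/24,\qquad \mathbb P(E\mid X_0=x_0,Z=z)\le1/20 .$$
By Markov's inequality, $(X_0,Z)$ is good with probability at least $1-576\,\mathcal E$.

Fix a good pair, set $x=x_0+z$, and let $\theta\in(0,s]$ be rational. We claim that
$$\mathbb P\bigl(\|u(X^\theta)-u(x)\|>\theta/5\mid X_0=x_0,Z=z\bigr)\le0.13.\tag{7}$$
Condition further on a value of $G$ for which this event holds. As a function of $\xi$, the increment $\phi(\theta)-\phi(0)$ is Gaussian with standard deviation above $\theta/5$. It thus exceeds $\theta/10$ in absolute value with probability at least $1/2$. When it does, either $E$ occurs or $|\phi(0)|>s/2$. Given $(x_0,z)$, the latter event has probability at most $1/72$. The probability in (7) is therefore at most $2(1/20+1/72)<0.13$.

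Now let $(x_0,z)$ and $(x_0',z')$ be good, with sums $x$ and $x'$. Suppose that $\widehat\Phi(x)=\widehat\Phi(x')$ and $r=\|x-x'\|>0$. Since $D$ is monotone, $r^2\le\langle x-x',u(x')-u(x)\rangle$. Hence
$$r\le\|u(x)-u(x')\|\le s/12.\tag{8}$$
Choose a rational $\theta\in(\pi r/2,2r)$, so that $r\le\sin\theta\le\theta\le s/6$.

Given $(x_0,z)$, the law of $X^\theta$ is $\mathcal N(x-(1-\cos\theta)z,\ \sin^2\theta\,I)$, and likewise for $(x_0',z')$. The two means differ by at most $r+2\sin^2\theta/s\le\frac43\sin\theta$. The two laws are therefore within $4/(3\sqrt{2\pi})<0.54$ in total variation.

Since $0.13+0.13+0.54<1$, (7) provides a point $y$ such that $u(y)$ is within $\theta/5$ of both $u(x)$ and $u(x')$. Then $\|u(x)-u(x')\|<4r/5$, which contradicts (8).

Let $\mathcal G$ be the set of points $x$ satisfying two conditions: the posterior probability, given $X=x$, that $(X_0,x-X_0)$ is good is positive; and $u$ is differentiable at $x$ with $\|\nabla u(x)\|_F\le1/2$. We have shown that $\widehat\Phi$ is injective on $\mathcal G$. With (6), we also have $\mu_j(\mathcal G^c)\le C\mathcal E$.

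**Step 3: change of variables.** Let $p$ and $p_+$ be the densities of $\mu_j$ and $\mu_{j+1}$, and fix $x\in\mathcal G$. Given $X=x$,
$$(1+h)(\widehat\Phi(x)-X_0)=Z+h(Z-v)+u .$$
Jensen's inequality under the posterior therefore gives
$$\begin{aligned}\frac{p_+(\widehat\Phi(x))}{(1+h)^d\,p(x)}&=\mathbb E\Bigl[e^{\frac12\|Z\|^2-\frac12\|Z+h(Z-v)+u\|^2}\Bigm|X=x\Bigr]\\&\ge\exp\Bigl(-\bigl(h+\tfrac{h^2}2\bigr)\operatorname{tr}\mathcal C-\langle v,u\rangle-\tfrac12\|u\|^2\Bigr).\end{aligned}\tag{9}$$

Next, $(1+h)^d\det\nabla\widehat\Phi=\det(I+h\mathcal C)\det(I+B)$, where $B=(I+h\mathcal C)^{-1}A$. Set $S=h^2\operatorname{tr}[\mathcal C^2(I+h\mathcal C)^{-1}]$. We use three estimates.

- Since $\log(1+t)\ge t/(1+t)$, we have $\log\det(I+h\mathcal C)\ge h\operatorname{tr}\mathcal C-S$.
- Since $\|B\|_F\le\|A\|_F\le1/2$, the logarithmic series gives $\log\det(I+B)\ge\operatorname{tr}B-\|A\|_F^2$.
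- Since $\|h\mathcal C(I+h\mathcal C)^{-1}\|_F^2\le S$, we have $\operatorname{tr}B\ge\operatorname{tr}A-\frac12S-\frac12\|A\|_F^2$.

When these are combined with (9), the terms $h\operatorname{tr}\mathcal C$ cancel. On $\mathcal G$ we obtain $p_+(\widehat\Phi)\det\nabla\widehat\Phi\ge p\,e^{-\Gamma}$, where
$$\Gamma=\tfrac32S+\tfrac{h^2}2\operatorname{tr}\mathcal C+|\operatorname{tr}A-\langle v,u\rangle|+\tfrac32\|A\|_F^2+\tfrac12\|u\|^2 .$$
When $X\in\mathcal G$, the third and fourth terms sum to at most $2H+\|Z-v\|\,\|u\|$. By (6),
$$\int_{\mathcal G}\min\{1,\Gamma\}\,d\mu_j\le\tfrac32\Delta+2\,\mathbb E\min\{1,H\}+\sqrt d\,\eta+\tfrac12\eta^2\le\tfrac32\Delta+C\mathcal E .$$

The map $\widehat\Phi$ is differentiable at every point of $\mathcal G$. Hence $\mathcal G$ is a countable union of sets on which $\widehat\Phi$ is Lipschitz, and the area formula applies (Federer, 1969, 3.1.8 and 3.2.5). By injectivity, every Borel set $O$ satisfies
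$$\mu_{j+1}(O)\ge\int_{\mathcal G\cap\widehat\Phi^{-1}(O)}p_+(\widehat\Phi)\det\nabla\widehat\Phi\,dx\ge\mu_j(\widehat\Phi^{-1}(O))-\mu_j(\mathcal G^c)-\int_{\mathcal G}\min\{1,\Gamma\}\,d\mu_j .$$
Taking the supremum over $O$ gives $\tau_j\le\frac32\Delta+C\mathcal E$. $\square$

**Relation to prior work: circles and injectivity.** Rotating a pair of Gaussian vectors is the device of Maurey and Pisier. Kane (2011) combined it with a count of zeros to bound the Gaussian surface area of polynomial threshold functions. Step 2 is a Lusin–Lipschitz argument; see Ambrosio et al. (2018) for Gaussian versions. Bounds on total variation by weaker distances are known for polynomial images of Gaussian measures (Bogachev et al., 2016; Davydov, 2016). The telescoping in Lemma 1 adapts an idea used for stochastic samplers by Benton et al. (2024).

## B Inflection Counts of Networks

### B.1 Proof of Proposition 4

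**Lemma 11.** *Cut the circle at $n\ge1$ points. Let $f$ be $C^2$, and convex or concave, on each open arc, and let $F$ be $C^2$ on the circle. Set $\psi=f-F$, $\ M=\int|F''|$ and $\rho^2=\frac1{2\pi}\int\psi^2$, and assume $\rho<\infty$. Then, for all $t>0$,*
$$V([\psi]_t)\le8nt+4\pi\sqrt{M\rho}.$$

*Proof.* Each cut point contributes at most $4t$, so
$$V([\psi]_t)\le4nt+\int|\psi'|\mathbf 1_{|\psi|<t}\,d\theta .$$
If $\rho=0$, the integral vanishes. Otherwise let $\lambda(y)=\lambda_0(1+y^2/\rho^2)$ with $\lambda_0>0$. Call $\theta$ a *steep crossing* of $y$ if $\psi(\theta)=y$ and $|\psi'(\theta)|>\lambda(y)$.

Consider $k$ steep crossings of $y$ on an arc where $f$ is convex. By Rolle's theorem, consecutive ones are separated by a zero of $\psi'$. This gives $k-2$ intervals with disjoint interiors, on each of which $\psi'$ vanishes at both ends and exceeds $\lambda(y)$ in absolute value inside. On each, the negative part of $\psi''$ has integral at least $\lambda(y)$. Since $\psi''\ge-|F''|$, the quantity $(k-2)\lambda(y)$ is at most the integral of $|F''|$ over the arc. Concave arcs are symmetric.

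Thus $y$ has at most $2n+M/\lambda(y)$ steep crossings in total. The one-dimensional area formula gives
$$\int|\psi'|\mathbf 1_{|\psi|<t}\,d\theta\le\int\lambda(\psi)\,d\theta+\int_{-t}^t\Bigl(2n+\frac M{\lambda(y)}\Bigr)dy\le4\pi\lambda_0+4nt+\frac{\pi M\rho}{\lambda_0}.$$
It remains to optimize over $\lambda_0$. $\square$

We apply the lemma to the residual profile $f$ and to $F(\theta)=\langle G_\theta+\xi,D(X^\theta)-X_0\rangle$. Since $Z_\theta'=G_\theta$ and $G_\theta'=-Z_\theta$, we have $F''(0)=\langle G,U\rangle+\Xi$, where $U=X_0-D(X)=v(X)-Z$ and
$$\Xi=-2\langle Z,\mathcal CG\rangle+\bigl\langle G+\xi,\ \nabla^2D[G,G]-\mathcal CZ\bigr\rangle .$$
Differentiating the posterior mean twice gives $\nabla^2D[g,g]=\mathbb E[U\langle U,g\rangle^2\mid X]$ for fixed $g$. By conditional Jensen,
$$\mathbb E\|U\|^3\le8\,\mathbb E\|Z\|^3\le Cd^{3/2},\qquad \mathbb E(\operatorname{tr}\mathcal C)^2\le\mathbb E\|Z\|^4\le3d^2 .$$
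The pair $(G,\xi)$ is independent of $(X_0,Z)$. Therefore
$$\mathbb E|\Xi|\le C\,\mathbb E\bigl[\|Z\|\operatorname{tr}\mathcal C+\|U\|^3\bigr]\le Cd^{3/2},\qquad \mathbb E|\langle G,U\rangle|\le\sqrt d.\tag{10}$$
By stationarity, $\mathbb EM\le Cd^{3/2}$ and $\mathbb E\rho\le\sqrt2\,\varepsilon$. Proposition 4 follows with $\mathsf R=4\pi\sqrt{M\rho}$, by the Cauchy–Schwarz inequality. $\square$

### B.2 Proof of Proposition 5

**(a)** Partition $\mathbb R^d$ into finitely many *$k$-cells*, according to the signs in $\{-,0,+\}$ of the preactivations in the first $k$ layers. We construct random numbers $n_k$ such that at most $n_k$ cuts leave open arcs on each of which $X^\theta$ stays in one $k$-cell. A nonconstant sinusoid takes each value at most twice, so we may take $n_1=2w+1$.

Fix a unit in layer $k+1$. On each $k$-cell $\Omega$, its preactivation is affine. If its slope is zero, no cut is needed. Otherwise let $a$ be the normalized slope. Along an arc in $\Omega$, the preactivation is almost surely a nonconstant sinusoid. Its number of zeros on the arc is at most one plus the number of critical points of $\theta\mapsto\langle a,Z_\theta\rangle$ there.

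Write $(\langle a,Z\rangle,\langle a,G\rangle)=r(\cos\omega,\sin\omega)$. The critical points are $\omega$ and $\omega+\pi$. At these points, $Z_\theta$ equals $\pm ra$ plus a standard Gaussian vector of $a^\perp$ that is independent of $r$. The density of $r$ is $re^{-r^2/2}$. Hence the expected number of critical points with $X^\theta\in\Omega$ is
$$\sqrt{2\pi}\;\mathbb E\bigl[|\langle a,Z\rangle|\,\mathbf 1_{X\in\Omega}\bigr]\le\sqrt{2\pi}\;\mathbb E\bigl[\|Z\|\,\mathbf 1_{X\in\Omega}\bigr].$$
The sum over all cells is at most $\chi=\sqrt{2\pi d}$.

Let $n_{k+1}$ be $(w+1)n_k$ plus the number of these critical points, over all cells and all units of the layer. Then $\mathbb En_{k+1}+\chi\le(w+1)(\mathbb En_k+\chi)$. For $w\ge\sqrt d$, this gives $\mathbb En_\ell\le5(w+1)^\ell$.

On each final arc, $f$ is a trigonometric polynomial of degree at most two. Its second derivative vanishes identically or has at most four zeros. Thus $\mathsf N=5n_\ell$ is an inflection count.

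**(b)** The listed operations, together with $\sin$ and $\cos$ on $[0,2\pi]$, are definable in the Pfaffian closure of $\mathbb R_{\rm an}$. This structure is o-minimal (Speissegger, 1999). We use two standard properties of such structures (van den Dries and Miller, 1996, Section 4):

- a definable function is $C^2$ outside a closed definable set of lower dimension;
- the fibres of a definable set have a uniformly bounded number of connected components.

The first property shows that $\widehat D_\vartheta$ is differentiable almost everywhere.

Split $[0,2\pi]$ into four sets. Three consist of the points near which $f$ is $C^2$ and at which $f''$ is positive, negative or zero. The fourth is the remainder, which is finite. These sets are fibres of definable sets over the parameter $(\vartheta,\sigma_j,X_0,Z,G,\xi)$. Their numbers of components are therefore bounded in terms of the architecture alone. It suffices to cut at the endpoints of all components.

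**(c)** Here $f$ is a trigonometric polynomial of degree at most $k+1$. Its second derivative vanishes identically or has at most $2k+2$ zeros. $\square$

**Relation to prior work: posterior moments and network complexity.** The estimate (10) uses the observation of Brosse and Dalalyan (2026) that posterior moments are dominated by noise moments for every data law. Counting linear pieces is standard in the study of expressivity (Montúfar et al., 2014; Telgarsky, 2016). Hanin and Rolnick (2019) show that typical counts can be far below the worst case, which motivates Corollary 8. Model-theoretic finiteness was applied to neural networks by Macintyre and Sontag (1993).

## C Global Error Bound

We assume $\varepsilon_j>0$. The case $\varepsilon_j=0$ follows by using a positive upper bound in its place and passing to the limit.

### C.1 Proof of Theorem 6 and Its Corollaries

Let $\eta=h\varepsilon$ and $\bar N=N+d$. We may assume $\bar N\eta\le1$, since $\tau_j\le1$. Choose $s=(\eta^2/\bar N)^{1/3}\le1$, so that
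$$\bar Ns=\eta^2/s^2=(\bar N\eta)^{2/3},\qquad ds^2\le\bar Ns .$$
Since $[h\psi]_s=h[\psi]_{s/h}$, Proposition 4 allows $\mathsf V=8\mathsf Ns+h\mathsf R$ in Theorem 2. Under either hypothesis on $\mathsf N$,
$$\mathbb E\min\{1,\mathsf V\}\le\delta+8Ns+Chd^{3/4}\sqrt\varepsilon .$$
Young's inequality gives
$$hd^{3/4}\sqrt\varepsilon=(dh^2)^{1/4}\bigl((d\eta)^{2/3}\bigr)^{3/4}\le\Delta+(d\eta)^{2/3}.$$
Therefore $\tau_j\le C[\Delta+(\bar N\eta)^{2/3}+\delta]$. Theorem 6 follows from (1) and Lemma 1. $\square$

Corollary 7 follows from Proposition 5, with $\delta_j=0$ and $d$ absorbed in $N$. For ReLU networks, use $(w+1)^\ell\le e\,w^\ell$ when $\ell\le w$. Hölder's inequality gives
$$\sum_j(h_j\varepsilon_j)^{2/3}=\sum_j(h_j\varepsilon_j^2)^{1/3}h_j^{1/3}\le(JTK)^{1/3}.\qquad\square$$

For Corollary 8, we may assume $\delta_j<1$. Let $n$ be the least element of $\{0,1,\dots,\infty\}$ with $\mathbb P(\mathsf N_j>n)\le\delta_j$. Then $\mathbb P(\mathsf N_j<n)\le1-\delta_j$, so $\mathbb P(\widehat N_j<n)\le e^{-m\delta_j}=\beta/K$. A union bound over $j$ concludes the proof. $\square$

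### C.2 Proof of Theorem 9

Apply Theorem 2 with $s^2=h\varepsilon/\sqrt d$ and $\mathsf V=hV(\psi)$. This gives
$$\tau_j\le C\bigl(\Delta+h\,\mathbb EV(\psi)+h\sqrt d\,\varepsilon\bigr).$$
Since $\sqrt d\,\varepsilon\le d^{3/4}\sqrt\varepsilon$, it suffices to show that
$$\mathbb EV(\psi)\le C\sqrt{(P+d^{3/2})\,\varepsilon}.\tag{11}$$
The final assertion of the theorem is Hölder's inequality.

**(a)** For a continuous, piecewise smooth function $y$ on the circle, let $\|y''\|$ be the total mass of its distributional second derivative. Since $y'$ has mean zero, $\sup|y'|\le\|y''\|$.

Each preactivation $z$ is piecewise sinusoidal along the circle. We claim that
$$\|(z_+)''\|\le\|z''\|,$$
which is a form of Kato's inequality. The measure $(z_+)''$ equals $z''$ on $\{z>0\}$ and vanishes on $\{z<0\}$. It is nonnegative on $\{z=0\}$, where $z_+$ is minimal. Its negative part is thus dominated by that of $z''$. Both measures integrate to zero over the circle, so each has total mass twice that of its negative part. This proves the claim.

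The function $\theta\mapsto\langle a_i,X^\theta\rangle$ has a second derivative of mass $4(\langle a_i,Z\rangle^2+\langle a_i,G\rangle^2)^{1/2}$. Set $y_i(\theta)=(z_i(X^\theta))_+$. The claim and Minkowski's inequality give, by induction over the layers,
$$\bigl(\mathbb E\|y_i''\|^2\bigr)^{1/2}\le4\sqrt2\,P_i .$$

With $e(\theta)=(\widehat D-D)(X^\theta)$, we have
$$\psi''=-\langle G_\theta,e\rangle-2\langle Z_\theta,e'\rangle+\langle G_\theta+\xi,e''\rangle .$$
The first term has expected mass at most $2\pi\varepsilon$. In the other two, we expand $e$ using (3).

- The exact denoiser contributes expected mass at most $Cd^{3/2}$, by (10).
- The term $\alpha x$ contributes at most $C\sqrt d$.
- The term $o_iy_i$ contributes mass at most $C(|\langle o_i,Z\rangle|+|\langle o_i,G\rangle|+|\langle o_i,\xi\rangle|)\,\|y_i''\|$. Its expectation is at most $C\|o_i\|P_i$.

Hence $\mathbb E\|\psi''\|\le C(P+d^{3/2})$. Comparing $\psi'$ with a difference quotient of step $r>0$ gives
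$$V(\psi)\le\frac2r\int|\psi|\,d\theta+\frac r2\|\psi''\| .$$
Taking expectations and optimizing over $r$ proves (11).

**(b)** The profile $\psi$ is Lipschitz, so $V(\psi)\le V([\psi]_t)+\int|\psi'|\mathbf 1_{|\psi|\ge t}\,d\theta$ for every $t>0$. Moreover,
$$\psi'(0)=\langle G+\xi,(\nabla\widehat D-\mathcal C)G\rangle-\langle Z,\widehat D-D\rangle .$$
The first term has $\mathbb L_2$ norm at most $Cd(1+L)$. The second has $\mathbb L_1$ norm at most $\sqrt d\,\varepsilon$. Also $\mathbb P(|\psi(0)|\ge t)\le2\varepsilon^2/t^2$. Proposition 4, stationarity and the Cauchy–Schwarz inequality give
$$\mathbb EV(\psi)\le C\Bigl(t\,\mathbb E\mathsf N+d^{3/4}\sqrt\varepsilon+\frac{d(1+L)\varepsilon}t\Bigr).$$
Optimizing over $t$ proves (11). $\square$

## D Sharpness

For $q=\delta_0$, we have $D_j=0$ and $\mu_j=\mathcal N(0,\sigma_j^2I)$. All networks below read and modify only the first coordinate. We follow $y=x_1/\sigma_j$, which is standard Gaussian under every $\mu_j$. Write $\varphi$ for its density and $e_1$ for the first basis vector.

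### D.1 Proof of Theorem 10(a)

**Copies of a tent.** We use the sawtooth construction of Montúfar et al. (2014) and Telgarsky (2016). The function
$$S(y)=w\Bigl[y_++2\sum_{i=1}^{w-1}(-1)^i(y-i/w)_+\Bigr]$$
uses $w$ units. It maps the intervals $[i/w,(i+1)/w]$, $0\le i<w$, affinely onto $[0,1]$ with alternating orientations, the first one increasing. It also maps the complement of $(0,1)$ into itself.

Let $\Sigma$ be the $(\ell-1)$-fold iterate of $S$. Set $k=\lfloor w/3\rfloor$ and $n=kw^{\ell-1}\ge w^\ell/5$. A tent function $g$ supported in $[1/4,3/4]$ uses three units. Hence
$$U_g(y)=\frac1n\sum_{i=0}^{k-1}g\bigl(k\Sigma(y)-i\bigr)$$
is a network of width $w$ and depth $\ell$, and it vanishes outside $[0,1]$.

On the interval $[m/n,(m+1)/n]$, $0\le m<n$, use the local coordinate $t=ny-m$. There $nU_g$ equals $g(t)$ or $g(1-t)$, according to the orientation of $\Sigma$. Call the interval *direct* in the first case. At least $n/2$ of the intervals are direct.

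**Moving the tents.** Choose $\zeta_j\in[0,(nh_j\bar\varepsilon_j)^{2/3}]$ with
$$\sum_{j<K}\zeta_j=\zeta:=\min\Bigl\{\tfrac14,\ \sum_{j<K}(nh_j\bar\varepsilon_j)^{2/3}\Bigr\}.$$
Set $t_0=1/2$, $\ t_{j+1}=t_j+\zeta_j$ and $g_j(t)=(\zeta_j-|t-t_j|)_+$. For $j<K$, define
$$\widehat D_j(x)=\frac{\sigma_j}{h_j}\,U_{g_j}(x_1/\sigma_j)\,e_1 .$$
These networks have the required accuracy, because
$$h_j^2\varepsilon_j^2\le\int U_{g_j}^2\,dy=\frac{2\zeta_j^3}{3n^2}\le h_j^2\bar\varepsilon_j^2 .$$

Step $j$ acts as $y\mapsto y+U_{g_j}(y)$. On a direct interval this is $t\mapsto t+g_j(t)$, which sends $[t_j,t_{j+1}]$ to the point $t_{j+1}$ and fixes every point of $[t_{j+1},1]$. By induction, every sample that starts in a direct interval with $t\in[t_0,t_K]$ ends at $t=t_K$.

Thus $\widehat\mu_K$ gives mass at least $\varphi(1)\zeta/2$ to a finite union of hyperplanes. This union is $\mu_K$-null, so $\mathrm{TV}(\widehat\mu_K,\mu_K)\ge\varphi(1)\zeta/2$.

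**The output.** Let $g_K(t)=(\gamma-|t-t_K|)_+$ with $0<\gamma\le1/4$, and set
$$\widehat D_K(x)=\frac{Rn}{\gamma}\,U_{g_K}(x_1/\sigma_K)\,e_1 .$$
This network takes values in $B(0,R)$ and equals $Re_1$ on the hyperplanes. For small $\gamma$, it satisfies $\varepsilon_K\le\bar\varepsilon_K$. Hence $W_2(\widehat q,\delta_0)^2\ge R^2\varphi(1)\zeta/2$. Since $n\ge w^\ell/5$, both claims follow. $\square$

### D.2 Proof of Theorem 10(b)

Let $n=\lceil\sqrt{P/\bar\varepsilon}\,\rceil$ and $\lambda=\sqrt{P\bar\varepsilon}/12$. Divide $[0,1]$ into $n$ equal intervals. Let $U$ be the continuous function that vanishes outside $[0,1]$, has slope $-\lambda$ on the middle half of each interval, and has slope $\lambda$ on the two outer quarters. Set $\widehat D_j(x)=\sigma_jU(x_1/\sigma_j)e_1$. The path norm is $(4n+2)\lambda\le P$, and $\varepsilon_j\le\lambda/(4n)\le\bar\varepsilon$.

Step $j$ contracts each middle half toward its midpoint by the factor $1-h_j\lambda\in(0,1)$. The union $O$ of the middle halves has length $1/2$. After $K$ steps it is mapped onto a subset $O'\subset O$ of length at most $e^{-\lambda T}/2$. Testing the event $\{y\in O'\}$ gives
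$$\mathrm{TV}(\widehat\mu_K,\mu_K)\ge\int_{O\setminus O'}\varphi(y)\,dy\ge\tfrac12\varphi(1)(1-e^{-\lambda T})\ge c\min\{1,T\sqrt{P\bar\varepsilon}\}.\qquad\square$$

## E Comparison with Prior Analyses

The table lists what the closest analyses require in addition to $\mathbb L_2$ accuracy.

| | Data | Requirement on the network | Learning term |
|---|---|---|---|
| Li et al. (2024b) | Bounded support | Accurate Jacobian | Linear in score and Jacobian errors |
| Huang et al. (2024) | Compact support or Gaussian mixture | Bounded derivatives up to order two | $J^{1/4}$ times the square root of the derivative bound |
| Beyler and Bach (2025) | Bounded support | Lipschitz steps | Multiplied by the Lipschitz constants |
| Brosse and Dalalyan (2026) | Finite second moment | Control of the realized amplification | Multiplied by $e^{\Lambda_K}$ |
| Corollary 7 | Arbitrary | Fixed architecture, arbitrary weights | $(KN^2TJ)^{1/3}$, sharp for ReLU networks |

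**Total variation analyses.** Li et al. (2024b) obtained the discretization order $d/K$, up to logarithms, on a specific schedule. The contribution here is the learning term, which needs no Jacobian assumption. The counterexample of Li et al. (2024a) shows that $\mathbb L_2$ accuracy is insufficient for unrestricted score estimates. Theorem 6 shows that, on a given fine schedule, any such failure requires inflection counts that diverge as the error vanishes.

The closest result is that of Huang et al. (2024), who interpolate between the $\mathbb L_2$ error and a bound on second derivatives. Theorem 9(a) uses the same idea and has the same exponent. It applies to nonsmooth deep networks and to arbitrary data. Theorem 6 is of a different kind, since it assumes no derivative bound at all. Theorem 10 shows that its exponent and its growth in $K$ are then unavoidable.

**Wasserstein analyses.** Vardanyan and Dalalyan (2026) obtain bounds that are linear in the score error. They assume a uniform bound on the posterior covariance, and they measure the error pointwise or along the sampler's own iterates. Cont (2026) obtains stability from Sobolev and compression bounds on the learned field. Zhou (2026) shows that rare trajectories can make the moments of an explicit sampler diverge despite a small score error. That phenomenon is compatible with small total variation, and it is the reason for the final projection in (2).
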